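# ON THE BEST POSSIBLE SPEED OF CONVERGENCE OF ESTIMATES OF THE MODE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** We determine how fast an arbitrary estimate of the mode $\theta$ of a fixed density $f$ on $R^d$ can converge with probability one. Suppose the mode is separated and $f$ falls away from it between two known envelopes, homogeneous of degree $k$. Then the answer is $\kappa\{\log\log n/(nf(\theta))\}^{1/(2k+d)}$: one estimate is at least this fast at every such density, and every estimate is at least this slow at some such density. The constant $\kappa\ge0$ is the value of an extremal problem, which we solve for symmetric envelopes on the line. On the line we also find the best order under Venter's condition and at smooth modes and corners. Finally, continuity of $f$ and uniqueness of the mode do not by themselves permit consistent estimation.

**2. Introduction.** Let $X_1,X_2,\dots$ be independent with density $f$ on $R^d$. Two assumptions are in force throughout.

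(i) $f$ is positive and continuous on a fixed open set $\Omega$ containing $0$, and vanishes elsewhere. If $d=1$, then $\Omega$ is an interval.

(ii) $f$ has a unique point of maximum $\theta$.

The mode is called *separated* if $\sup\{f(x):|x-\theta|\ge\delta\}<f(\theta)$ for every $\delta>0$. An *estimate* is any sequence of measurable functions $T_n=T_n(X_1,\dots,X_n)$. We write $L_n=\log\log n$, and "wp 1" for "with probability one".

Venter [14] estimated $\theta$, for $d=1$, from the shortest interval containing a prescribed number of observations. He proved consistency, obtained a speed of convergence wp 1, and found limit laws. His condition for the speed is that, for small $\delta$,

$$\alpha(\delta)=\frac{\min\{f(x):|x-\theta|\le\delta\}}{\sup\{f(x):|x-\theta|\ge2\delta\}}\ge1+\rho\delta^k. \tag{2.1}$$

For $k\ge\frac12$ the error is then $o(n^{-1/(2k+1)}(\log n)^{1/k})$, and he doubted that another choice of the number of observations would gain much. Sager [13] weakened the conditions and improved some of the rates. Mokkadem and Pelletier [12] proved laws of the iterated logarithm for kernel estimates of a smooth mode.

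These results concern particular estimates at a fixed density. We ask what the best estimate can do in the same sense. The lower bounds of Has'minskii [9], Donoho and Liu [6], and Arias-Castro, Qiao and Zheng [1] do not decide this. They are minimax bounds, in which the unfavorable density changes with $n$, and Brown, Low and Zhao [2] showed that in nonparametric problems an estimate can be superefficient at every fixed parameter. We know of no earlier lower bound for the speed of convergence wp 1 of estimates of the mode.

Theorem 1 shows that (i) and (ii) do not suffice for consistency. Theorem 2, the main result, gives the best speed together with its constant. For example, let $d=1$, let the mode be separated, and let $1-f(\theta+x)/f(\theta)$ lie between $c_0x^2$ and $C_0x^2$ up to $o(x^2)$. The smallest bound that an estimate can guarantee for $\limsup\,(nf(\theta)/L_n)^{1/5}|T_n-\theta|$ is then

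$$(15/128)^{1/5}(C_0-c_0)^{3/5}(c_0C_0)^{-1/2}. \tag{2.2}$$

Under (2.1) alone we obtain the best order, $(L_n/n)^{1/(2k+1)}$, but not the constant. Theorem 3 shows that, under a condition on the slope of $f$, an estimate built on the Epanechnikov kernel has the best constant among all estimates. Theorems 4 and 5 treat the smooth modes and corners for which Venter found limit laws.

Several ideas are borrowed. Forcing slow convergence at a single density by infinitely many perturbations is a known device; see Devroye [4]. The iterated logarithm occurs as a lower bound in Farrell's work on sequential tests [8], and Duchi and Haque [7] derive it for time-uniform parametric estimation by a reduction to a sequence of testing problems. Korostelev [10] and Donoho [5] obtained exact constants for uniform loss from extremal problems of a similar kind. Inequality (4.12) below is a form of the upper half of the local functional law of the iterated logarithm [3]. The selection of a scale in Theorem 4 follows the idea of Lepskii [11].

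**3. Consistency.** Venter's consistency theorem assumes $\alpha(\delta)>1$ for small $\delta$. Some assumption beyond (i) and (ii) is needed by every method.

THEOREM 1. *Let $d=1$. No estimate converges in probability to $\theta$ for every density satisfying* (i) *and* (ii).

PROOF. Suppose that $T_n$ does. Let $0<x_1<x_2<\cdots$ tend to the right end of $\Omega$, and put $m_j=2-2^{-j}$. Let $g_0\le1$ be positive, continuous and integrable on $\Omega$. Define on $\Omega$

$$g_j(x)=\max\{g_{j-1}(x),\ m_{j-1}-s_j|x|,\ m_j-s_j|x-x_j|\},\qquad f_j=g_j\Big/\int g_j. \tag{3.1}$$

The density $f_j$ has the unique mode $x_j$. Starting from $n_0=1$, choose $s_j\ge j$ so large that $\int(g_j-g_{j-1})$ and $\int|f_j-f_{j-1}|$ are at most $2^{-j}/n_{j-1}$. Then choose $n_j>n_{j-1}$ so that, under $f_j$, the event $T_{n_j}>x_1/2$ has probability at least $1-2^{-j}$.

Let $g=\sup g_j$. Near any point of $\Omega$ other than $0$, only finitely many of the steps (3.1) have an effect, so $g$ is continuous and less than $2$ there. Also $g$ is lower semicontinuous and $g\le g(0)=2$, so it is continuous at $0$. Hence $f=g/\int g$ satisfies (i) and (ii) with $\theta=0$. Samples of size $n_j$ from $f$ and from $f_j$ differ by at most $2^{-j}$ in total variation. Thus $P(T_{n_j}>x_1/2)\to1$ under $f$, a contradiction. ∎

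**4. Speed of convergence.** Let $c$ and $C$ be continuous functions on $R^d$, positively homogeneous of degree $k>0$, with $0<c(x)\le C(x)$ for $x\ne0$. Let $c_0$ be the minimum of $c$, and $C_0$ the maximum of $C$, on the unit sphere. Denote by $\mathcal F(c,C)$ the class of densities with a separated mode such that

$$c(x)-o(|x|^k)\le1-f(\theta+x)/f(\theta)\le C(x)+o(|x|^k)\quad\text{as }x\to0. \tag{4.1}$$

For radial $c$ and $C$ this is essentially the class of [1], where the minimax order in probability is shown to be $n^{-1/(2k+d)}$.

The *band* with vertex $t$ and height $m$ assigns to $x$ the interval $[m-C(x-t),\,m-c(x-t)]$. For a locally square integrable function $u$ and $0<R\le\infty$, put

$$J_R(u,t)=\inf_m\int_{|x-t|\le R}\operatorname{dist}\big(u(x),[m-C(x-t),\,m-c(x-t)]\big)^2dx. \tag{4.2}$$

Let $\operatorname{rad}A$ be the radius of the smallest closed Euclidean ball containing $A$, with $\operatorname{rad}\emptyset=0$. Define

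$$\kappa=\sup_u\operatorname{rad}\{t:J_\infty(u,t)\le2\},\qquad\Delta_n=\Big\{\frac{L_n}{nf(\theta)}\Big\}^{1/(2k+d)}. \tag{4.3}$$

The constant $\kappa$ is finite. Indeed, take two bands with vertices $t,t'$ and heights $m\ge m'$, where $|t-t'|\ge1$. On the unit ball about $t$ they are at least $c_0(|t-t'|-1)^k-C_0$ apart. This bounds $|t-t'|$ if one function $u$ is within bounded $L^2$ distance of both.

THEOREM 2. (a) *For every estimate $T_n$ there is a density in $\mathcal F(c,C)$ for which*

$$\limsup|T_n-\theta|/\Delta_n\ge\kappa\quad\text{wp 1}.$$

(b) *There is an estimate $T_n$, depending on $c$ and $C$, such that for every density in $\mathcal F(c,C)$*

$$\limsup|T_n-\theta|/\Delta_n\le\kappa\quad\text{wp 1}.$$

For (a) we construct a density whose mode is settled by infinitely many independent choices, made at smaller and smaller scales. The following lemma shows that any estimate must miss infinitely many of them.

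Fix integers $q\ge2$ and $j_0$. A string $s=(\omega_{j_0},\dots,\omega_{j-1})$ of symbols from $\{1,\dots,q\}$ has *level* $j$; the empty string has level $j_0$. Starting from a density $f_\emptyset$, let $f_{si}$ be the density proportional to $f_s\exp(v_{si})$, where $v_{si}$ is bounded and $0\le i\le q$. The symbol $0$ only supplies an auxiliary density. For each $s$, let $E_{s1},\dots,E_{sq}$ be events which depend on $X_1,\dots,X_{n_s}$ and cover the sample space.

LEMMA 1. *Suppose there are $\lambda<2$ and integers $N_j$ such that, for all large $j$, all $s$ of level $j$ and all $i$, we have $N_{j-1}\le n_s\le N_j$ and*

$$\sup|v_{si}|\le j^{-2},\qquad N_{j-1}\int v_{si}^2f_s\le j^{-4},\qquad n_s\int(v_{si}-v_{s0})^2f_s\le\lambda\log j. \tag{4.4}$$

*Then along each infinite string $\omega$ the $f_s$ converge in $L^1$ to a density $f_\omega$. If the symbols are independent and uniform, then for almost every $\omega$ infinitely many of the events $E_{s\omega_j}$ occur, wp 1 under $f_\omega$.*

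PROOF. Convergence follows from the first condition. Write $P_s$ for probability under $f_s$. We first show that, for large $j$, any events $E_1,\dots,E_q$ covering the space of $n\le n_s$ observations satisfy

$$\textstyle\sum_iP_{si}(E_i)\ge1/j. \tag{4.5}$$

Choose $i$ with $P_{s0}(E_i)\ge1/q$. Let $v$ be $v_{si}-v_{s0}$ minus its mean under $f_{s0}$, and let $\sigma^2$ be its variance. Then $n\sigma^2\le(\lambda+o(1))\log j$. The likelihood ratio of $P_{si}$ to $P_{s0}$ is $e^S(\int e^vf_{s0})^{-n}$, where $S=\sum_{l\le n}v(X_l)$, and

$$\int e^vf_{s0}\le\exp\{(\tfrac12+o(1))\sigma^2\}.$$

By Chebyshev's inequality, $S\ge-(2qn\sigma^2)^{1/2}$ outside a set of $P_{s0}$-probability $1/(2q)$. Hence $P_{si}(E_i)\ge j^{-\lambda/2-o(1)}$, which gives (4.5).

Next, the Kullback–Leibler number $\int f_s\log(f_s/f_{si})$ is at most $\int(e^{v_{si}}-1-v_{si})f_s\le\int v_{si}^2f_s$. By Pinsker's inequality, samples of size $N_{j-1}$ from $f_s$ and $f_{si}$ differ by at most $j^{-2}$ in total variation.

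Fix a large $j_1$. Let $\pi_j$ be the probability that none of the events selected by $\omega$ at levels $j_1,\dots,j$ occurs, when $\omega$ is random and the sample is drawn from $f_{s\omega_j}$. Draw the first $N_{j-1}$ observations from $f_s$ instead. This changes the probability by at most $j^{-2}$. The events of levels below $j$ are now all avoided with probability $\pi_{j-1}$. Given $s$ and the first $N_{j-1}$ observations, $\omega_j$ is still uniform, so by (4.5) the event $E_{s\omega_j}$ has conditional probability at least $1/(qj)$. Therefore

$$\pi_j\le(1-1/(qj))\pi_{j-1}+j^{-2},$$

and $\pi_j\to0$. Sampling from $f_\omega$ changes $\pi_j$ by at most $\sum_{l>j}l^{-2}$. So, wp 1, some selected event of level at least $j_1$ occurs. Since $j_1$ is arbitrary, Fubini's theorem completes the proof. ∎

From now on $q=d+1$. By Helly's theorem, the radius of a set is the supremum of the radii of its subsets of at most $q$ points. The next lemma supplies the shapes among which each choice is made.

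LEMMA 2. *For every $\epsilon>0$ there are points $t_1,\dots,t_q$ with $\operatorname{rad}\{t_i\}\ge\kappa-\epsilon$, and continuous functions $u_0,\dots,u_q$, with the following properties. Each $u_i+c$ has compact support. For $i\ge1$ we have $\int(u_i-u_0)^2<2+\epsilon$ and*

$$c(x)-\epsilon|x|^k\le u_i(t_i)-u_i(t_i+x)\le C(x)+\epsilon|x|^k\quad\text{for all }x, \tag{4.6}$$

*and the middle term of* (4.6) *equals $c(x)$ for small $x$.*

PROOF. Choose $u$, points $t_i$ with the required radius, and heights $m_i$, so that the integrals in (4.2) with $R=\infty$ are less than $2+\epsilon$. Widen the $i$th band by $\epsilon|x-t_i|^k$ on each side. Since $c(x-t_i)-c(x)=o(|x|^k)$ as $|x|\to\infty$, all the widened bands contain $-c(x)$ outside a large ball.

Replace $u$ by $-c$ outside that ball, and approximate $u+c$ in $L^2$ by a continuous function of compact support. This gives a function $u_0$ whose integrated squared distances to the widened bands are still less than $2+\epsilon$. Let $u_i(x)$ be the point of the $i$th widened band nearest to $u_0(x)$; then $u_i(t_i)=m_i$. Finally, on a small ball about $t_i$, replace $u_i$ by a convex combination of $u_i$ and $m_i-c(x-t_i)$. Take the weight of the latter to be continuous, equal to $1$ near $t_i$ and to $0$ off the ball. If the ball is small enough, the strict inequality for the integral is preserved. ∎

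PROOF OF THEOREM 2(a). We may assume $\kappa>0$. Call a system as in Lemma 2 a *pattern*. It has *size* at most $R$ if $|t_i|\le R$, each $u_i+c$ is bounded by $R$ and vanishes for $|x|>R$, and the last assertion of the lemma holds for $|x|\le1/R$. For a fixed pattern,

$$\mu(\delta)=\max_{i\ge1}\ \sup_{|x|\ge\delta,\ |y|\le\delta^{3/2}}|x|^{-k}|u_i(t_i+x+y)-u_i(t_i+x)|\to0\quad\text{as }\delta\to0. \tag{4.7}$$

For small and for large $|x|$, this follows from homogeneity and continuity of $c$, because $|y|/|x|\le\delta^{1/2}$. In the intermediate range it follows from uniform continuity.

Put

$$h_j=\exp(-j\log^2j),\qquad\delta_j=(h_{j+1}/h_j)^{1/2},\qquad r_j=\delta_jh_j.$$

Note that $\delta_j$ tends to zero faster than any power of $1/j$, while $\log\log(1/h_j)\sim\log j$. Assign to each large $j$ a pattern with $\epsilon=\epsilon_j\to0$. By using each pattern for long enough, we can arrange that the $j$th has size at most $j$ and satisfies $\mu(\delta_j)\le\epsilon_j$.

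Take $j_0$ large. Let $f_\emptyset$ be proportional to $e^{-c(x)}$ on $\Omega$, and let $\theta_\emptyset=0$. For $s$ of level $j$, use the $j$th pattern to define

$$v_{si}(x)=h_j^k\,(u_i+c)\big((x-\theta_s)/h_j\big),\qquad\theta_{si}=\theta_s+h_jt_i.$$

By induction, $\log f_s(x)=\text{const}-c(x-\theta_s)$ on the ball $|x-\theta_s|\le h_{j-1}/j$. Indeed, this implies that on the same ball

$$\log f_{si}(x)=\text{const}+h_j^ku_i\big((x-\theta_s)/h_j\big), \tag{4.8}$$

and (4.8) gives the assertion at the next level.

Fix $\omega$, and put $f=f_\omega$ and $\theta=\lim\theta_s$. We check that $f\in\mathcal F(c,C)$ with mode $\theta$. Assumption (i) holds by uniform convergence of $\log f_s$. Let $s$ be the initial string of level $j$, and let $i=\omega_j$. The function $\log f-\log f_{si}$ is constant up to $O(jh_{j+1}^k)=o(r_j^k)$. Also $y=(\theta-\theta_{si})/h_j$ satisfies $|y|\le2j\delta_j^2\le\delta_j^{3/2}$, so that $c(y)=o(\delta_j^k)$. For $r_j\le|x|\le r_{j-1}$, (4.8) and (4.7) therefore give

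$$\begin{aligned}\log f(\theta)-\log f(\theta+x)&=h_j^k\{u_i(t_i+y)-u_i(t_i+y+x/h_j)\}+o(|x|^k)\\&=h_j^k\{u_i(t_i)-u_i(t_i+x/h_j)\}+o(|x|^k),\end{aligned} \tag{4.9}$$

uniformly as $j\to\infty$. Together with (4.6), this proves (4.1).

If $j_0$ is large, (4.9) also shows that $\log f(\theta)-\log f(\theta+x)\ge\frac12c_0|x|^k$ for $|x|\le r_{j_0-1}$. The same inequality holds for larger $|x|$, since $\log f+c$ is constant on $\Omega$ up to $O(j_0h_{j_0}^k)$ and $|\theta|=O(j_0h_{j_0})$. Thus $\theta$ is a separated mode.

Now fix $0<\beta<1$ and put

$$n_s=\Big\lfloor\frac{\beta\log j}{f_s(\theta_s)h_j^{2k+d}}\Big\rfloor,\qquad N_j=\lfloor jh_j^{-2k-d}\rfloor,\qquad E_{si}=\{|T_{n_s}-\theta_{si}|\ge(\kappa-\epsilon_j)h_j\}.$$

The events cover the sample space because $\operatorname{rad}\{t_i\}\ge\kappa-\epsilon_j$. The numbers $f_s(\theta_s)$ are bounded away from $0$ and $\infty$, and tend to $f(\theta)$ along $\omega$. Moreover

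$$\sup|v_{si}|\le jh_j^k,\qquad\int v_{si}^2f_s=O(j^{d+2}h_j^{2k+d}),\qquad n_s\int(v_{si}-v_{s0})^2f_s\le\beta(2+\epsilon_j)\log j.$$

So Lemma 1 applies. Since $L_{n_s}\sim\log j$, we have $h_j\sim\beta^{1/(2k+d)}\Delta_{n_s}$. Also $\theta-\theta_{si}=o(h_j)$. For almost every $\omega$, then,

$$\limsup|T_n-\theta|/\Delta_n\ge\beta^{1/(2k+d)}\kappa\quad\text{wp 1}.$$

The densities $f_\omega$ do not depend on $\beta$. Letting $\beta\uparrow1$ along a sequence proves (a). ∎

For the upper bounds we compute every estimate only at the sample sizes $n=\lfloor\exp(i/\log i)\rfloor$, and keep it unchanged in between. Consecutive sizes have ratio tending to $1$, so nothing is lost. Along this sequence $L_n\sim\log i$, so probabilities of order $e^{-(1+\epsilon)L_n}$ are summable. In the proofs of upper bounds, $n$ runs through this sequence.

We use Bernstein's inequality in the following form. If $\bar\xi$ is the mean of $n$ independent copies of $\xi$, where $|\xi|\le B$ and $\operatorname{Var}\xi\le v$, then

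$$P(\bar\xi-E\xi\ge y)\le\exp\{-ny^2/(2v+2By)\}. \tag{4.10}$$

Let $H=(L_n/n)^{1/(2k+d)}$, and partition $R^d$ into cubes of side $H$. As in [1], let $\tau_n$ be the center of a cube containing the most observations. Let $\hat f$ be its count divided by $nH^d$.

LEMMA 3. *Suppose the mode is separated, and that for some $M\ge1$ and $\rho,\delta>0$,*

$$f(x)-f(y)\ge\rho f(\theta)|y-\theta|^k\quad\text{whenever }M|x-\theta|\le|y-\theta|\le2\delta. \tag{4.11}$$

*Then, wp 1, $\hat f\to f(\theta)$ and $|\tau_n-\theta|\le KH$ for all large $n$, where*

$$K=(M+1)d^{1/2}+\{12/(\rho^2f(\theta))\}^{1/(2k)}.$$

PROOF. For some $a<1$, each cube at distance at least $\delta$ from $\theta$ has probability at most $af(\theta)H^d$. These cubes can be merged into $O(H^{-d})$ groups obeying the same bound. There are $O(H^{-d})$ other cubes. Since $nH^d$ exceeds a positive power of $n$, (4.10) shows that, wp 1, all these groups and cubes have counts within $o(nH^d)$ of their means. The cube $I_0$ containing $\theta$ has probability $(1+o(1))f(\theta)H^d$. Hence $\hat f\to f(\theta)$, and the winning cube is eventually within $\delta$ of $\theta$.

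Let $I$ be a cube at distance $zH<\delta$ from $\theta$, with $z\ge K-d^{1/2}$. By (4.11), $P(I_0)-P(I)\ge\rho f(\theta)(zH)^kH^d$. Apply (4.10) to $1_I-1_{I_0}$. The probability that the count of $I$ reaches that of $I_0$ is at most $\exp\{-\rho^2f(\theta)z^{2k}L_n/6\}$. The sum over all such $I$ is $O(e^{-2L_n})$, and the Borel–Cantelli lemma applies. ∎

LEMMA 4. *Given $K'<\infty$ and $\kappa'>\kappa$, there is an integer $R$ such that, for every $u$, each subset of $\{t:J_R(u,t)\le2+1/R\}$ of diameter at most $K'$ has radius at most $\kappa'$.*

PROOF. Otherwise, for every $R$ there are a function $u_R$, points $t_{R1},\dots,t_{Rq}$ of diameter at most $K'$ and radius exceeding $\kappa'$, and heights $m_{Ri}$, for which the integrals in (4.2) are at most $2+2/R$. We may take $t_{R1}=0$ and $m_{R1}=0$. Then on each fixed ball the $u_R$ are bounded in $L^2$ for large $R$, and consequently the $m_{Ri}$ are bounded.

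Pass to a subsequence along which $t_{Ri}\to t_i$, $m_{Ri}\to m_i$, and $u_R\to u$ weakly on every ball. On a fixed ball the bands converge uniformly. The integrated squared distance to a fixed band is a convex continuous function on $L^2$, and hence weakly lower semicontinuous. Therefore $J_\infty(u,t_i)\le2$ for all $i$. But $\operatorname{rad}\{t_i\}\ge\kappa'$, contrary to (4.3). ∎

PROOF OF THEOREM 2(b). Every $f\in\mathcal F(c,C)$ satisfies (4.11) with $\rho=c_0/2$ and $M^k=4C_0/c_0$. Let $\hat K$ be $K$ with $\hat f$ in place of $f(\theta)$. The ball $B_n$ with center $\tau_n$ and radius $(\hat K+1)H$ eventually contains $\theta$, wp 1.

Put $\eta=L_n^{-1/(4d)}$. Let $f_n$ be the histogram on cubes of side $\eta H$, and let $\bar f_n$ be its expectation. Let $W$ be the union of those cubes which meet the ball $|x-\theta|\le H/\eta$. We claim that

$$\limsup\frac{n}{f(\theta)L_n}\int_W(f_n-\bar f_n)^2\le2\quad\text{wp 1}. \tag{4.12}$$

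Let $\psi$ be constant on the cubes of $W$ and zero elsewhere, with $\int\psi^2=1$. Then $|\psi|\le(\eta H)^{-d/2}$ and $E\psi(X_1)^2\le f(\theta)$. By (4.10), $\int\psi(f_n-\bar f_n)$ exceeds $(1+\epsilon)(2f(\theta)L_n/n)^{1/2}$ with probability at most $\exp\{-(1+\epsilon)^2(1-o(1))L_n\}$. These $\psi$ form the unit sphere of a space of dimension $O(\eta^{-2d})=o(L_n)$, so they have an $\epsilon$-net with $e^{o(L_n)}$ members. The norm of $f_n-\bar f_n$ on $W$ is at most $(1-\epsilon)^{-1}$ times the largest inner product with a member of the net. The Borel–Cantelli lemma gives (4.12).

Rescale the histogram by putting

$$\hat\Delta=\{L_n/(n\hat f)\}^{1/(2k+d)},\qquad Y(x)=f_n(\hat\Delta x)/(\hat f\hat\Delta^k),\qquad t^*=\theta/\hat\Delta, \tag{4.13}$$

and define $\bar Y$ from $\bar f_n$ in the same way. Fix $R$. By (4.1), and since $\eta\to0$ and $\hat f\to f(\theta)$, the function $\bar Y$ is within $o(1)$ of a band with vertex $t^*$, uniformly on $|x-t^*|\le R$. By (4.12), the integral of $(Y-\bar Y)^2$ over this ball is at most $2+o(1)$. Hence each of the decreasing sets

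$$A_R=\{t:\hat\Delta t\in B_n,\ J_R(Y,t)\le2+1/R\},\qquad R=1,2,\dots,$$

contains $t^*$ for all large $n$, wp 1.

Put $\kappa_l=(\kappa^2+4^{-l})^{1/2}$, and let $A^{(l)}$ be the first $A_R$ of radius at most $\kappa_l$. The diameter of $B_n/\hat\Delta$ is bounded in $n$, wp 1. By Lemma 4, for each $l$ this first index exists and is bounded in $n$. Thus $t^*\in A^{(l)}$ for all large $n$.

It remains to choose one point which is nearly a center for all the $A^{(l)}$ at once. We construct $z_l$ such that $A^{(l)}$ lies within $\kappa_l$ of $z_l$, and $|z_{l+1}-z_l|\le2^{-l}$. Let $z_1$ be the center of the smallest ball containing $A^{(1)}$, or $0$ if that set is empty. Given $z_l$, let $z$ be the corresponding center of $A^{(l+1)}$, or $z_l$ if that set is empty. If $|z-z_l|\le2^{-l}$, take $z_{l+1}=z$. Otherwise take

$$z_{l+1}=z_l+a(z-z_l),\qquad a=4^{-l}|z-z_l|^{-2}.$$

The step has length at most $2^{-l}$, and for $t\in A^{(l+1)}\subset A^{(l)}$,

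$$\begin{aligned}|t-z_{l+1}|^2&=(1-a)|t-z_l|^2+a|t-z|^2-a(1-a)|z-z_l|^2\\&\le(1-a)\kappa^2+a\kappa_{l+1}^2\le\kappa_{l+1}^2.\end{aligned}$$

Define $T_n=\hat\Delta\lim_lz_l$. This is measurable, since it depends only on cell counts, which take countably many values. For each $l$ we have $|T_n-\theta|\le(\kappa_l+2^{1-l})\hat\Delta$ for all large $n$, wp 1. Since $\hat\Delta\sim\Delta_n$, (b) follows. ∎

*Special cases.*

*Case* (i). Let $c(x)=c_0|x|^k$ and $C(x)=C_0|x|^k$. For a unit vector $e$ put

$$\phi(x)=(c_0|x+e|^k-C_0|x-e|^k)^+,\qquad D=\int\phi^2.$$

Consider two bands with vertices $\pm e$. If their heights are equal, the gap between them at $x$ is $\phi(x)+\phi(-x)$, and at most one of these terms is positive. A function running midway through the gap, and inside both bands where they meet, has $J_\infty\le D/2$ at both vertices. If the heights differ by $a$ and $\phi(x)>0$, the gaps at $x$ and $-x$ are at least $(\phi(x)+a)^+$ and $(\phi(x)-a)^+$. Their squares sum to at least $2\phi(x)^2$. Hence no $u$ has $J_\infty<D/2$ at both vertices.

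Replacing $\pm e$ by $\pm he$ multiplies these integrals by $h^{2k+d}$. The largest diameter of a set in (4.3) is therefore $2(4/D)^{1/(2k+d)}$. By Jung's theorem,

$$(4/D)^{1/(2k+d)}\le\kappa\le\{2d/(d+1)\}^{1/2}(4/D)^{1/(2k+d)}. \tag{4.14}$$

For $d=1$ the two sides agree. Integration gives (2.2) for $k=2$, and $\kappa^3=3(C_0^2-c_0^2)/(4c_0^3C_0)$ for $k=1$. Whenever $c_0<C_0$ we have $D<\infty$, so $\kappa>0$. If $d=1$ and $c_0=C_0$, then $\kappa>0$ exactly when $k<\frac12$.

*Case* (ii). Let $d=1$, and consider Venter's condition (2.1) with given $k>0$ and $\rho>0$. It implies that the mode is separated and that (4.11) holds with $M=2$ and a smaller $\rho$. By Lemma 3,

$$\tau_n-\theta=O\big((L_n/n)^{1/(2k+1)}\big)\quad\text{wp 1}.$$

Conversely, choose $c_0<C_0$ with $2^kc_0-C_0>\rho$. Every density in the corresponding class of Case (i) satisfies (2.1), and $\kappa>0$. By Theorem 2(a), *no estimate can replace $O$ by $o$ at all densities satisfying* (2.1).

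Under a condition on the slope, an optimal estimate takes a familiar form. For $d=1$ and $\gamma>0$, let $\mathcal M(\gamma)$ consist of the densities with a separated mode which are absolutely continuous near $\theta$ and satisfy

$$\gamma-o(1)\le-\frac{f'(\theta+x)}{xf(\theta)}\le O(1)\quad\text{as }x\to0\text{ outside a null set}.$$

Take $k=2$ in (4.3) and (4.13). Put $w=(3/\gamma^2)^{1/5}$, and let $Q(x)=\frac{3}{4w}(1-x^2/w^2)^+$ be the Epanechnikov kernel of half-width $w$. Let $T_n^*/\hat\Delta$ be the smallest maximizer of $Q*Y$ on $|t-\tau_n/\hat\Delta|\le\eta^{-1/2}$.

THEOREM 3. *For every $f\in\mathcal M(\gamma)$, $\limsup|T_n^*-\theta|/\Delta_n\le(3/\gamma^2)^{1/5}$ wp 1. No estimate has this property with a smaller constant.*

PROOF. Each $f\in\mathcal M(\gamma)$ lies in some $\mathcal F(c,C)$ with $k=2$, so Lemma 3 and (4.12) apply. Let $w\le t-t^*\le2\eta^{-1/2}$. The convolution of $Q$ with the rescaled true density has derivative at most $-(\gamma-o(1))(t-t^*)$ at $t$. Binning changes the rescaled density by $O(\eta^{1/2})$ in this range. By (4.12) and the Schwarz inequality,

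$$|Q'*(Y-\bar Y)(t)|\le\Big(2\int Q'^2\Big)^{1/2}+o(1)=(3/w^3)^{1/2}+o(1)=\gamma w+o(1).$$

So $Q*Y$ is eventually strictly decreasing on the part of the search interval to the right of $t^*+w+\epsilon$. Likewise it is strictly increasing to the left of $t^*-w-\epsilon$. This proves the first assertion.

For the second, take $\gamma'>\gamma$, and put $w'=(3/\gamma'^2)^{1/5}$ and $c(x)=\gamma'x^2/2$. Define two continuous functions $u_\pm$ as follows. For $|x|\le w'+\epsilon$, let $u_\pm(x)=-c(x\mp w')$. Let both then fall linearly to a common, very negative value at $|x|=w'+2\epsilon$. From there let both fall with slope of magnitude $\gamma(|x|+w')$ until they first meet $-c$, and follow $-c$ afterwards. At and beyond the meeting point, $\gamma'|x|\ge\gamma(|x|+w')$. Thus $-u_\pm'(x)/(x\mp w')$ is bounded and at least $\gamma$. With $u_0=(u_++u_-)/2$,

$$\int(u_\pm-u_0)^2=\tfrac23\gamma'^2w'^5+O(\epsilon)=2+O(\epsilon).$$

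Use these functions, with the points $\pm w'$, at every level of the construction in Theorem 2(a). For $r_j\le|x-\theta|\le r_{j-1}$ the later perturbations vanish, so (4.8) describes $\log f$. In that range $(x-\theta_{si})/(x-\theta)\to1$. The limit densities are therefore strictly unimodal and belong to $\mathcal M(\gamma)$. Given $\beta<1$, Lemma 1 applies if $\epsilon$ is small, and yields a density with $\limsup|T_n-\theta|/\Delta_n\ge\beta^{1/5}w'$ wp 1. This bound can be made arbitrarily close to $w$. ∎

**5. Smooth modes and corners.** Let $d=1$. For an integer $p\ge1$, let $\mathcal S_p$ be the class of densities with a separated mode such that

$$f(\theta+x)=P(x)+o(|x|^p)\quad\text{as }x\to0. \tag{5.1}$$

For $p\ge2$, $P$ is an unknown polynomial of degree at most $p$ with $P'(0)=0$ and $P''(0)<0$. For $p=1$, $P(x)=f(\theta)-\gamma_1x^+-\gamma_2x^-$ with unknown $\gamma_1,\gamma_2>0$. The three expansions considered in [14] correspond to $p=1,2,3$. Put

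$$p'=\max(p-1,1),\qquad\nu=p'/(2p+1),$$

so that $\nu=\frac13,\frac15,\frac27$ in those three cases.

THEOREM 4. (a) *There is an estimate, depending only on $p$, such that $T_n-\theta=o((L_n/n)^\nu)$ wp 1 for every $f\in\mathcal S_p$.*

(b) *If $0<b_n=o((L_n/n)^\nu)$, then for every estimate there is an $f\in\mathcal S_p$ with $\limsup|T_n-\theta|/b_n=\infty$ wp 1. For $p\ge2$ this $f$ can be taken log-concave and $p$ times continuously differentiable on $\Omega$.*

PROOF. (a) Write $\ell=L_n/n$, and let $G_n$ be the empirical distribution function minus the true one. We first show that, wp 1 for all large $n$,

$$\sup_{|x-\theta|\le r}|G_n(x)-G_n(\theta)|\le9(f(\theta)r\ell)^{1/2}\quad\text{for all }r\in[n^{-1/2},\,1/(4f(\theta))]. \tag{5.2}$$

If $U_n$ is the uniform empirical distribution function, then $(U_n(u)-u)/(1-u)$ is a martingale in $u$. Doob's inequality and Bernstein's exponential moment bound give, for $s\le\frac12$,

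$$P\Big(\sup_{u\le s}|U_n(u)-u|>y\Big)\le2\exp\{-ny^2/(8s+2y)\}.$$

Apply this on each side of $\theta$, with $s=f(\theta)r$ and $y=6(s\ell)^{1/2}$. The bound is $O(e^{-4L_n})$. Summing over the $O(\log n)$ dyadic values of $r$ proves (5.2).

Choose a piecewise polynomial $\psi$, vanishing off $[-1,1]$, as follows. For $p\ge2$, let it be orthogonal to $1,x^2,\dots,x^p$, with $\int x\psi=1$. For $p=1$, let it be orthogonal to $1,x,|x|$, with $\int_0^1\psi=1$. Then $\int\psi(x)P(z+hx)\,dx$ equals $hP'(z)$ in the first case, and $-(\gamma_1+\gamma_2)(z+O(z^2/h))$ in the second. In both cases, when $h$ and $|z|/h$ are small,

$$\Big|\int\psi(x)P(z+hx)\,dx\Big|\asymp h^{p-p'}|z|. \tag{5.3}$$

Put $S(t,h)=(nh)^{-1}\sum_{i\le n}\psi((X_i-t)/h)$, and let $V$ be the total variation of $\psi$ on the line. Suppose $n^{-1/2}\le h\to0$ and $|t-\theta|\le h$. By (5.1), $ES(t,h)$ differs by $o(h^p)$ from the integral in (5.3) with $z=t-\theta$. By (5.2) and integration by parts,

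$$|S(t,h)-ES(t,h)|\le13V(f(\theta)\ell/h)^{1/2}. \tag{5.4}$$

Take $\tau_n$ and $\hat f$ from Lemma 3 with $k=\min(p,2)$, and put $H_p=\ell^{1/(2p+1)}$. Then $\tau_n-\theta=O(H_p)$. Say that $(t,h)$ *passes* if $|S(t,h)|\le14V(\hat f\ell/h)^{1/2}$. For each multiple $t$ of $1/n$ with $|t-\tau_n|\le1/\log n$, put $h_t=H_p+|t-\tau_n|$. The *score* of $t$ is the largest integer $A\le L_n$ such that $(t,ah_t)$ passes for $a=1,\dots,A$. Let $T_n$ be the smallest $t$ of highest score.

For the $t$ nearest to $\theta$ and each fixed $a$, we have $h_t\asymp H_p$ and $ES(t,ah_t)=o(H_p^p)$. Since $(\ell/H_p)^{1/2}=H_p^p$, (5.4) shows that its score tends to infinity. Hence for every fixed $A$ the pair $(T_n,Ah_{T_n})$ eventually passes.

Put $z=T_n-\theta$. Then $z=O(h_{T_n})$, so (5.3) and (5.4) apply to this pair if $A$ is large. They give

$$|z|\le BA^{-1/2}H_p^{p'}+o(h_{T_n}^{p'}),$$

with $B$ independent of $A$. Since $h_{T_n}=O(H_p+|z|)$ and $z\to0$, the last term is $o(H_p^{p'})+o(|z|)$. As $A$ is arbitrary, $z=o(H_p^{p'})=o(\ell^\nu)$.

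(b) Start from the density on $\Omega$ proportional to $e^{-x^2/2}$ if $p\ge2$, or to $e^{-|x|}$ if $p=1$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ off $[-1,1]$. Suppose a density has mode $t$, and is proportional to a translate of the starting form on $|z|\le h$, where $z=x-t$. For $e=\pm\epsilon h^{p'}$, multiply it by $\exp v$ and renormalize, where

$$v(x)=ez\chi(z/h)\quad(p\ge2),\qquad v(x)=|z|-|z-e\chi(z/h)|\quad(p=1). \tag{5.5}$$

Then $|v|\le\epsilon h^p$, and $v=0$ for $|z|>h$. For small $\epsilon$ and $h$, the new density has mode $t+e$ and again has the starting form on $|z|\le h/2$.

Repeat this operation with small $\epsilon_j\downarrow0$, each perturbation being supported in the inner interval $|z|\le h/2$ of the preceding one. All the resulting densities, and their limit $f$, belong to $\mathcal S_p$, and the modes converge to that of $f$. For $p\ge2$, the derivatives of orders $2,\dots,p$ of the successive $v$ have disjoint supports and are $O(\epsilon_j)$. So the sum converges in $C^p$, and $(\log f)''\le-\frac12$. For $p=1$, $\log f$ is unimodal and its slope is $-\operatorname{sign}(x-\theta)(1+o(1))$ as $x\to\theta$.

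Apply Lemma 1 with $q=2$, the two signs of $e$, $v_{s0}=0$, the $h_j$ of Section 4, and $\epsilon_j\ge1/j$. If $B$ bounds all the densities, then (4.4) holds with $\lambda=1$ for

$$n_s=N_j=\big\lfloor\log j\big/(2B\epsilon_j^2h_j^{2p+1})\big\rfloor.$$

The two modes $\theta_{si}$ available at level $j$ are $2\epsilon_jh_j^{p'}$ apart, so the events $\{|T_{N_j}-\theta_{si}|\ge\epsilon_jh_j^{p'}\}$ cover the sample space. Hence there is a limit density for which, wp 1 for infinitely many $j$,

$$|T_{N_j}-\theta|\ge\tfrac12\epsilon_jh_j^{p'}\asymp\epsilon_j^{1-2\nu}(L_{N_j}/N_j)^\nu.$$

It suffices to let $\epsilon_j$ decrease so slowly that $\sup_{n\ge j}b_n(n/L_n)^\nu=o(\epsilon_j^{1-2\nu})$. ∎

**6. Asymptotic distributions.** For $p=2$ and $p=1$, Venter obtained limit laws with the normalizing factor $n^\nu$. In view of Theorem 4(a), one might hope that a data-dependent choice of scale would make such a limit degenerate. This is impossible.

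THEOREM 5. *Let $d=1$ and $p\ge1$. No estimate satisfies $n^\nu(T_n-\theta)\to0$ in probability for every $f\in\mathcal S_p$.*

PROOF. Suppose that $T_n$ does. Fix small $\epsilon_j\downarrow0$, let $f_0$ be the starting density of the last proof, and let $n_0=1$. Given $f_{j-1}$ with mode $\theta_{j-1}$, perturb it by (5.5) with $\epsilon=\epsilon_j$ and $e=3n^{-\nu}$.

For fixed $j$, the quantity $nh^{2p+1}$ does not depend on $n$, so $n\int v^2f_{j-1}$ is bounded. The likelihood ratio of $n$ observations therefore has bounded second moment under $f_{j-1}$. The event $|T_n-\theta_{j-1}|>n^{-\nu}$ has probability tending to zero under $f_{j-1}$. By the Schwarz inequality, the same is true under the perturbed densities.

Choose $n=n_j$ so large that this probability is at most $2^{-j}$, and call the perturbed density $f_j$. We may also require that the supports be nested as above, that $\int|f_j-f_{j-1}|\le2^{-j}/n_{j-1}$, and that $3n_j^{-\nu}\le2^{-j}n_{j-1}^{-\nu}$.

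The limit $f$ belongs to $\mathcal S_p$, and its mode satisfies $\theta\ge\theta_{j-1}+3n_j^{-\nu}$. Samples of size $n_j$ from $f$ and $f_j$ differ by at most $2^{-j}$ in total variation. Hence $P(n_j^\nu|T_{n_j}-\theta|\ge2)\to1$ under $f$, a contradiction. ∎

*Remarks.* It follows that no estimate has, at every density of $\mathcal S_p$, a limit law with a normalizing factor of larger order than $n^\nu$. This holds even if the factor is allowed to depend on $f$. Thus the two kinds of convergence behave differently. At a quadratic mode, an error $o((\log\log n/n)^{1/5})$ wp 1 can always be secured, whereas an error $o(n^{-1/5})$ in probability cannot.
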